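# How Far Can Rewriting Sharpen Turaco? A Tight $2^{\Theta(s^2)}$ Worst-Case Size Bound for Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turaco divides the training data for a neural surrogate among a program's paths, using a static upper bound on each path's complexity. The bound ignores cancellation, and algebraic simplification has been proposed as a remedy.

We study how much exact, semantics-preserving rewriting can achieve. Full expansion gives a polynomial trace of size $s$ its best possible bound, at size $2^{O(s^2)}$. We construct traces for which every equivalent trace of size at most $2^{cs^2}$ overestimates the complexity by a factor of at least $2^{cs^2}$, for a constant $c>0$. We also construct polynomials with nonnegative coefficients, arithmetic circuit size $s$, and monotone circuit size $2^{\Theta(s^2)}$, the largest possible separation. Both constructions have exponential degree. When $\exp$ and $\sin$ are the available primitives, we exhibit an exponential overestimate that no rewriting of any size reduces. These results exclude Turaco's rule for $\log$, which we show is unsound.

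## 1 Introduction

A *surrogate* is a learned model that stands in for a program. Renda, Ding, and Carbin [2023] use the program's source code to choose the surrogate's training data. Their language, Turaco, comes with an analysis that bounds the complexity of learning each path, and their sampling rule gives more data to paths with larger bounds.

### 1.1 Imprecision and Rewriting

The complexity measure, which comes from Arora et al. [2019] and Agarwala et al. [2021], is built from the absolute values of a function's power series coefficients. The analysis takes absolute values one operation at a time, so it never sees terms cancel. We call its output the *certificate*.

Renda et al. report that this imprecision raises the error of one surrogate by nearly 500%. They observe that algebraic simplification would repair the certificate in that example, and list simplification among the ways to improve the analysis. We ask how far this can go. We grant the simplifier unlimited running time and every true identity, and limit only the size of its output.

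### 1.2 Our Approach: Lower Bounds for Majorants

*Polynomial traces.* The analysis implicitly builds a subtraction-free, or *monotone*, circuit whose coefficients dominate the program's. We construct a short program whose coefficient mass lies near a curved surface in the space of exponents. A small monotone circuit that covers this surface must put almost all of its mass elsewhere.

*Nonnegative coefficients.* A related construction works when the final polynomial has no negative coefficients. It determines the worst-case power of subtraction in arithmetic circuits, up to the constant in the exponent. The strongest earlier separation that we know of is size $s$ against monotone size $2^{\Omega(s)}$ (Section 6).

*Contributions.* All of our results are unconditional.

- Making the certificate of a size-$s$ polynomial trace optimal costs size $2^{\Theta(s^2)}$ in the worst case, even when a factor $2^{cs^2}$ of slack is allowed (Theorem 4.1). The remaining imprecision can deprive another path of nearly all its samples (Corollary 4.2).
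- The worst-case monotone size of a nonnegative polynomial with a size-$s$ circuit is $2^{\Theta(s^2)}$ (Theorem 4.3).
- With primitives $\exp$ and $\sin$, the obvious trace for $e^{-ax}\sin(ax)$ has the best possible certificate, which is too large by a factor $e^{\Omega(a)}$ (Theorem 5.1).
- With the published rule for $\log$, certificates can be made arbitrarily small without changing the function (Proposition 5.2).

## 2 Example

*Program under study.* Let
$$q=y+\Big(\frac{1+y}{2}\Big)^2(x-1),$$
and square it ten times to obtain $f=q^N$ with $N=1024$.

*Complexity.* The certificate exceeds $9^{1024}>10^{977}$. Expanding $q$ before squaring leaves it above $4^{1024}>10^{616}$. Yet the absolute values of the coefficients of $f$ sum to at most $160$ (Lemma B.1), and its complexity is below $3\cdot10^{11}$.

*Source of the cancellation.* Put $t=(1+y)^2/(4y)$, so that $f=y^N(1-t+tx)^N$. On the complex unit circle, $y=e^{i\theta}$ gives $t=\cos^2(\theta/2)$. Up to a phase, $f$ is then the generating function of a binomial distribution, and $y$ selects its mean. Section 4.1 couples many copies of this program so that the vector of means ranges over a curved surface.

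## 3 Traces as Monotone Circuits

This section states the rewriting problem and the two tools behind our size bounds. Appendix A contains the proofs.

### 3.1 The Rewriting Problem

A *trace* is a list of statements, the last of which is the output. Each statement is an input, a real constant, or one operation on earlier statements. The *size* is the number of statements.

The operations are addition, multiplication, negation, and primitives. A *primitive* is any real power series $\varphi(t)=\sum_jc_jt^j$, such as $\exp$ or $\sin$, and we write $\tilde\varphi(t)=\sum_j|c_j|t^j$. A trace without primitives is *polynomial*. Turaco's $\log$ has a separate rule, which we exclude until Section 5.2.

The analysis assigns each statement a pair, computed from the pairs $(v,v')$ and $(w,w')$ of its arguments:

| Statement | Pair |
|---|---|
| input | $(1,1)$ |
| constant $c$ | $(\lvert c\rvert,0)$ |
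| negation | $(v,v')$ |
| sum | $(v+w,\ v'+w')$ |
| product | $(vw,\ v'w+vw')$ |
| primitive $\varphi$ | $(\tilde\varphi(v),\ v'\tilde\varphi'(v))$ |

The certificate $z(P)$ of a trace $P$ is the square of the second entry of the output's pair. It is infinite if some primitive receives a $v$ that is not below its radius of convergence. Traces on $d$ inputs are *equivalent* if they agree on $[-1,1]^d$.

For $f=\sum_\alpha f_\alpha x^\alpha$, with $|\alpha|$ the total degree of $x^\alpha$, define
$$\|f\|=\sum_\alpha|f_\alpha|,\qquad \|f\|'=\sum_\alpha|\alpha|\,|f_\alpha|,\qquad \zeta(f)=(\|f\|')^2 .$$
Thus $\zeta$ is Renda et al.'s complexity for the monomial representation of $f$. Minimizing over their other representations could only widen the gaps that we prove.

**Proposition 3.1.** *Every trace computing $f$ has certificate at least $\zeta(f)$. A polynomial $f$ of degree $D\ge1$ in $d$ variables has a trace of size $(D+1)^{O(d)}$ with certificate exactly $\zeta(f)$. In particular, size $2^{O(s^2)}$ suffices when $f$ has a polynomial trace of size $s$.*

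### 3.2 Majorants

A *monotone circuit* is a trace that uses only inputs, nonnegative constants, sums, and products. We view a polynomial $G$ with nonnegative coefficients as a measure on exponent vectors, of total mass $\|G\|$.

**Lemma 3.2.** *Suppose that a trace $P$ of size $S$ with finite certificate computes a polynomial $f$ of degree at most $D$, where $D\ge1$. Then some monotone circuit of size at most $7DS$ computes a polynomial $G$ without constant term such that*
$$G_\alpha\ge|f_\alpha|\ \text{ for all }\alpha\ne0,\qquad \|G\|\le\|G\|'\le\sqrt{z(P)}.$$

Fix a linear map from exponent vectors to $\mathbb R^m$. A *cell* is the preimage of a cube $c+[0,1)^m$ with $c\in\mathbb Z^m$. A nonnegative polynomial $r$ is *$\tau$-diffuse* if each cell carries mass at most $\tau\|r\|$.

**Lemma 3.3.** *Let $G\neq0$ have a monotone circuit of size at most $S$. Let $0<\tau<1$ and $K=\lceil2S/\tau\rceil$. There are nonnegative polynomials with*
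$$G/\|G\|=g_0+\sum_{w\le S}r_wh_w+g_{\rm err},$$
*where $g_0$ is supported on at most $K$ cells, each $r_w$ is $\tau$-diffuse and supported on at most $2^mK^2$ cells, and $\|g_{\rm err}\|\le e^{-S}$.*

## 4 Polynomial Traces

This section shows that the size bound in Proposition 3.1 is tight.

### 4.1 Precision

Choose a set $E\subseteq[m]^2$ of at most $801m$ pairs that contains every $(i,i)$ and meets $V\times V'$ whenever $|V|,|V'|\ge m/20$. Such a set exists: $800m$ random pairs miss some such product with probability at most $4^me^{-2m}<1$.

Let $\mathcal I=[m]\cup E$. The inputs are $y_i$ for $i\in[m]$ and $x_\ell$ for $\ell\in\mathcal I$. Put $b_i=((1+y_i)/2)^2$. For a pair $\ell=(i,j)$, abbreviate $y_\ell=y_iy_j$ and $b_\ell=b_ib_j$. Define
$$f_{m,k}=\Big(\prod_{\ell\in\mathcal I}\big(y_\ell+b_\ell(x_\ell-1)\big)\Big)^{N},\qquad N=2^{6k}. \tag{1}$$
Repeated squaring gives a polynomial trace of size $O(m+k)$ whose only constants are $1$ and $1/2$.

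**Theorem 4.1.** *There is an $m_0$ such that, for $k\ge m\ge m_0$, every trace $P$ of size at most $2^{km/20}$ that computes $f_{m,k}$ satisfies*
$$z(P)\ge2^{km/10}\,\zeta(f_{m,k}).$$
*The trace may use any real constants and any primitives.*

Appendix B gives the proof. Full expansion has size $2^{O(km)}$, so no rewriting with a nearly optimal certificate is more than polynomially smaller. Taking $k=m=\Theta(s)$ gives the bound $2^{\Theta(s^2)}$.

### 4.2 Consequences for Sampling

Renda et al. sample a path of frequency $p_i$ and certificate $z_i$ in proportion to $(p_i\sqrt{z_i+\lambda})^{2/3}$, where $\lambda=\log(1/\delta_i)$ is a common confidence term. This minimizes the *predicted error* $\sum_ip_i\sqrt{(z_i+\lambda)/n_i}$ over sample counts $n_i$ with a given total.

Consider a program that returns $f_{m,k}/\|f_{m,k}\|'$ when a fresh input $x_0$ is positive, and returns $x_0$ otherwise. Under uniform inputs, both paths have frequency $1/2$ and complexity $1$.

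**Corollary 4.2.** *Fix $\lambda$, and let $k\ge m\ge m_0$. Rewrite the first path into any equivalent trace of size at most $2^{km/20}-2$. The second path then receives an $O(2^{-km/30})$ share of the samples. Evaluated at the true values of $\zeta$, the predicted error is $\Omega(2^{km/60})$ times that of an even split.*

*Proof.* Two more statements undo the scaling, so Theorem 4.1 gives $z_1\ge2^{km/10}$, while $z_2=1$. The second path's share is $\sigma\le((1+\lambda)/z_1)^{1/3}$. Its term alone is $(8\sigma)^{-1/2}$ times the predicted error of an even split. ∎

### 4.3 Nonnegative Coefficients

The polynomial (1) has coefficients of both signs. The size bound persists when all negative terms cancel.

**Theorem 4.3.** *There is a $c>0$ such that, for all large $s$, some polynomial trace of size at most $s$, with constants $1$ and $1/2$, computes a polynomial $F$ with nonnegative coefficients for which:*

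1. *every monotone circuit has size at least $2^{cs^2}$;*
2. *every trace with certificate exactly $\zeta(F)$ has size at least $2^{cs^2}$.*

The coefficients of $F$ describe a noisy record of a Gaussian vector and of 25 quadratic forms in it. The forms have two properties. Their linear combinations satisfy a cubic identity, which makes the generating function cheap to compute. They also have no common almost invariant subspace of intermediate dimension, which prevents a monotone circuit from assembling the vector out of independent parts. Appendix C gives the construction and proof.

## 5 Transcendental Traces

Full expansion is unavailable once a function is not a polynomial. Appendix D proves the two results of this section.

### 5.1 Exponential and Sine

**Theorem 5.1.** *Let $a>0$ and $f(x)=e^{-ax}\sin(ax)$. Among traces of any size that compute $f$ and use no primitives besides $\exp$ and $\sin$, the least certificate is $a^2e^{4a}$. The obvious trace attains it. In contrast, $\zeta(f)\le2a^2e^{2\sqrt2a}$.*

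At $a=10$, every such trace overestimates the complexity by a factor above $60{,}000$.

### 5.2 Logarithm

At expansion point $1$, Turaco's $\log$ accepts arguments in $(0,2)$. Its rule [Renda et al. 2023, Appendix D] requires $\sqrt2v<1$ and returns
$$\Big(-\log(1-\sqrt2v),\ \frac{v'}{1-\sqrt2v}\Big). \tag{2}$$

**Proposition 5.2.** *If rule (2) is allowed, then for every $\log$-free trace with finite certificate and every $\eta>0$, adding $O(1)$ statements yields an equivalent trace with certificate below $\eta$.*

The rule therefore cannot bound $\zeta$, or any other measure of the computed function that is positive on one of these traces. The error lies in the expansion in powers of $g-1$, where $g$ is the argument. The rule bounds the size of $g-1$ by $\sqrt2v$, which tends to $0$ with $v$ even though $g-1$ tends to $-1$. The primitive $\log(1+t)$ is a sound replacement, and Section 4 covers it.

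## 6 Related Work

*Monotone separations.* Valiant [1980] and Jerrum and Snir [1982] showed that subtraction can give exponential savings. Chattopadhyay et al. [2022] used expanders to prove a monotone bound of $2^{\Omega(d)}$ for a $d$-variable polynomial with polynomial-size circuits. A recent preprint obtains this bound with circuits of size $O(d)$ [arXiv:2612.32138, Corollary 8.11]. These polynomials are multilinear, so their separations cannot exceed $2^{O(s)}$. Cavalar et al. [2026] prove bounds of the form $\exp(d^{\Omega(1)})$ for all powers of an easy polynomial.

*Techniques.* Schnorr [1976] and Gashkov and Sergeev [2012] derive monotone bounds from supports that contain no large sumsets. The latter allow high degree, but do not supply circuits as small as (1). Appendix B is a weighted, approximate form of their idea. Lemma 3.3 follows the gate-by-gate pattern of Razborov [1985]. Lemma C.1 adapts the dimension expanders of Lubotzky and Zelmanov [2008]. Hrubeš [2020] also obtains nonnegative polynomials by adding an easy positive one. The slow growth of coefficient sums of powers, seen in Section 2, is classical in numerical analysis [Thomée 1965].

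*Approximate lower bounds.* Martens and Medabalimi [2014] and de Colnet and Mengel [2020] prove exponential bounds for approximation by decomposable circuits. Theorem 4.1 has no decomposability assumption and tolerates a super-exponential excess of mass.

*Rewriting and program analysis.* Herbie [Panchekha et al. 2015] rewrites numerical programs to reduce floating-point error, often by removing cancellation. Bruni et al. [2020] study how the precision of abstract interpretation varies among equivalent programs. We bound the best precision available among them.

## 7 Assumptions and Limitations

*Exact rewriting.* We use real arithmetic and require exact equivalence. Approximate replacements, such as truncated Taylor series, are not covered. Neither are analyses that track signs.

*Complexity and learning.* We compare certificates with $\zeta$, which is itself only a proxy for the difficulty of learning. Corollary 4.2 concerns predicted error, and we make no claim about measured error.

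*Asymptotics.* The constants in Section 4 are far from practical. Both polynomials have degree $2^{\Theta(s)}$, which Proposition 3.1 shows is necessary.

*Tightness.* The size exponent $s^2$ is tight, but we do not know whether the overestimation factor in Theorem 4.1 is. For nonnegative coefficients, Theorem 4.3 rules out only exact certificates.

## 8 Conclusion

Simplification repairs the example that Renda et al. exhibit. In the worst case, however, it is at most polynomially better than listing every monomial, and with $\exp$ and $\sin$ it may not help at all. A general improvement in precision will have to change the analysis itself or give up exact equivalence.

## A Traces as Monotone Circuits

Let $P$ have a finite certificate, and let $P_i$ be the series computed by statement $i$. Let $\tilde P_i$ be the series it computes after we replace constants by their absolute values, drop negations, and replace each $\varphi$ by $\tilde\varphi$.

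By induction, $|(P_i)_\alpha|\le(\tilde P_i)_\alpha$ for all $\alpha$. The analysis computes the value and derivative of $\tilde P_i(t,\dots,t)$ at $t=1$, so its pair is $(\|\tilde P_i\|,\|\tilde P_i\|')$.

*Proof of Proposition 3.1.* These two facts give $z(P)\ge\zeta(f)$. A product computing $f_\alpha x^\alpha$ has the pair $(|f_\alpha|,|\alpha||f_\alpha|)$. Summing the at most $(D+1)^d$ monomials therefore attains $\zeta(f)$. A polynomial trace of size $s$ has $d\le s$ and $D\le2^s$. ∎

*Proof of Lemma 3.2.* Let $c_i=\tilde P_i(0)$. We build $G_i$ so that $G_i\le\tilde P_i-c_i$ coefficientwise, with equality through degree $D$.

Inputs are kept, constants become $0$, and negations are dropped. A sum of statements $j,l$ becomes $G_j+G_l$. Their product becomes $c_jG_l+c_lG_j+G_jG_l$. A primitive applied to statement $j$ becomes
$$\sum_{h=1}^D\frac{\tilde\varphi^{(h)}(c_j)}{h!}\,G_j^h .$$
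With Horner's rule, each case takes at most $7D$ statements. Let $G$ be the polynomial for the output. Then $\|G\|'\le\sqrt{z(P)}$, and $\|G\|\le\|G\|'$ because $G$ has no constant term. ∎

*Proof of Lemma 3.3.* Delete statements that compute zero, and normalize each remaining polynomial $G_v$ to mass $1$. Leaves become monomials, sums become convex combinations, and products remain products. We prove by induction on $v$ that
$$G_v=\hat G_v+\sum_{w\le v}r_wh_{w,v}+\varepsilon_v,\qquad\|\varepsilon_v\|\le(2^v-1)e^{-2S},$$
with all terms nonnegative and $\hat G_v$ supported on at most $K$ cells. At a leaf, take $\hat G_v=G_v$ and $r_v=0$.

Suppose that $v$ has arguments $i,j$. Apply its operation to $\hat G_i,\hat G_j$, and call the result $H$. The sum of two cells lies in $2^m$ cells, so $H$ is supported on at most $2^mK^2$ cells. Also $\|H\|\le1$.

The difference $G_v-H$ is either a convex combination of $G_i-\hat G_i$ and $G_j-\hat G_j$, or it equals
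$$(G_i-\hat G_i)G_j+\hat G_i(G_j-\hat G_j).$$
In both cases it is a sum of nonnegative polynomial multiples of earlier $r_w$, plus an error of mass at most $(2^v-2)e^{-2S}$.

Now split $H$. While the remainder is not $\tau$-diffuse, move its heaviest cell into $\hat G_v$, making at most $K$ moves. If the remainder becomes diffuse, call it $r_v$ and set $h_{v,v}=1$. Otherwise its mass is at most $(1-\tau)^K\le e^{-2S}$, so we add it to the error and set $r_v=0$.

At the output, the error is at most $2^Se^{-2S}\le e^{-S}$. ∎

## B Proof of the Precision Bound

Write $f=f_{m,k}=\sum_ux^uf_u(y)$, and set
$$n=|\mathcal I|\le802m,\quad R=2^k,\quad N=R^6,\quad L=R^5,\quad\Delta=\sqrt{nN},\quad W=R^{m/16}.$$
Throughout, $k\ge m$ and $m$ is large.

Put $t_i=(1+y_i)^2/(4y_i)$ and $t_{(i,j)}=t_it_j$. Then $f$ is a monomial in $y$ times the Laurent polynomial
$$\Psi=\prod_{\ell\in\mathcal I}(1-t_\ell+t_\ell x_\ell)^N=\sum_ux^u\Psi_u(y)=\sum_{u,w}\Psi_{u,w}x^uy^w .$$

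**Lemma B.1.** *For any index set of $n\ge1$ singletons and pairs, and any integer $N\ge1$, the polynomial (1) satisfies $\|f\|\le(5\sqrt{nN})^m$.*

*Proof.* If $|y_i|=e^{\sigma_i}$, then
$$|t_i|+|1-t_i|=\frac{|1+y_i|^2+|1-y_i|^2}{4|y_i|}=\cosh\sigma_i\le e^{\sigma_i^2/2}.$$
Moreover, $|t_it_j|+|1-t_it_j|\le(|t_i|+|1-t_i|)(|t_j|+|1-t_j|)$. Each $i$ occurs at most $2n$ times in the index set, so $\sum_u|\Psi_u(y)|\le e^{nN|\sigma|^2}$.

Cauchy's formula gives $\sum_u|\Psi_{u,w}|\le e^{nN|\sigma|^2-\sigma\cdot w}$. Choose $\sigma=w/(2nN)$ and sum over $w$:
$$\|f\|\le\sum_{w\in\mathbb Z^m}e^{-|w|^2/(4nN)}\le(1+\sqrt{4\pi nN})^m\le(5\sqrt{nN})^m.\qquad∎$$

Define cells by the map $u\mapsto(u_i/L)_{i\in[m]}$. Let $T$ be the set of $u\in\{0,\dots,N\}^{\mathcal I}$ for which some $t\in[0,1]^m$ satisfies $|u_\ell-Nt_\ell|\le\Delta$ for all $\ell\in\mathcal I$.

**Lemma B.2.** *In each of the $R^m$ cells with $0\le u_i<N$ for all $i\in[m]$, the nonzero points $u\in T$ satisfy $\sum_u\|f_u\|\ge\frac34(L/4\Delta)^m$.*

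*Proof.* Given $t\in[0,1]^m$, choose $y$ on the unit torus that realizes it. The numbers $|f_u(y)|$ are then the probabilities of a vector of independent binomials with means $Nt_\ell$. By Chebyshev's inequality and a union bound, all coordinates are within $\Delta$ of their means with probability at least $3/4$. Since $\|f_u\|\ge|f_u(y)|$, these points contribute at least $3/4$.

Each side of the cell contains at least $L/4\Delta$ disjoint intervals of length $3\Delta$. Let each $Nt_i$ range over their midpoints. The resulting sets of points are disjoint, avoid $0$, and lie in both the cell and $T$. ∎

Call two vectors *far* if they differ by at least $L$ in at least $m/20$ of the coordinates $i\in[m]$.

**Lemma B.3.** *If $a,a'$ are far and $b,b'$ are far, then $a+b$, $a'+b$, $a+b'$, $a'+b'$ are not all in $T$.*

*Proof.* Suppose that they are. Put $\xi=a-a'$, $\xi'=b-b'$, and $\kappa=12N\Delta$. Every $u\in T$ satisfies $|Nu_{(i,j)}-u_iu_j|\le3N\Delta$ for $(i,j)\in E$. The alternating sum over the four points gives
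$$|\xi_i\xi'_j+\xi_j\xi'_i|\le\kappa .$$
The pairs $(i,i)$ give $|\xi_i\xi'_i|\le\kappa/2$. Hence, for $(i,j)\in E$, the number $X=|\xi_i\xi'_j|$ satisfies
$$X^2\le\kappa X+|\xi_i\xi'_i\xi_j\xi'_j|\le\kappa X+\kappa^2/4 .$$
Thus $X<2\kappa=24\sqrt nR^9\le L^2$. But $E$ contains a pair with $|\xi_i|\ge L$ and $|\xi'_j|\ge L$, a contradiction. ∎

**Lemma B.4.** *If $G$ has a monotone circuit of size at most $W$ and $G_\alpha\ge|f_\alpha|$ for all $\alpha\ne0$, then $\|G\|\ge\frac3{16}(20n)^{-m}W\|f\|$.*

*Proof.* Set all $y_i=1$ in $G$, which preserves its mass. Apply Lemma 3.3 with $S=W$ and $\tau=1/(9W^3)$, so that $K\le19W^4$.

We use one count twice. Fix $c\in\mathbb R^m$ and a translate of $T$. Consider its points $u$ with $|u_i-c_i|<2L$ for all but fewer than $m/20$ indices. They lie in at most
$$2^m\,5^m\,(R+1)^{m/20}\le W \tag{3}$$
cells. The factors count the choices of exceptional indices, of intervals at the other indices, and of intervals at the exceptional ones.

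Fix a nonzero $r=r_w$, scaled to mass $1$. Call an exponent vector $b$ *heavy* if $r(T-b)\ge1/W$.

If $b,b'$ are far, Lemma B.3 shows that $(T-b)\cap(T-b')$ contains no far pair. By (3), this intersection has $r$-mass at most $W\tau$. If there were $\lceil2W\rceil\le3W$ pairwise far heavy vectors, inclusion-exclusion would give
$$1\ge2-\tfrac12(3W)^2\,W\tau=\tfrac32 .$$
So a maximal pairwise far family of heavy vectors has at most $3W$ members.

Suppose that $a+b\in T$, with $a$ in the support of $r$ and $b$ heavy. Then $b$ is not far from some member $b'$ of the family, and $a$ lies in one of $2^mK^2$ cells. Apply (3) with $c$ equal to that cell's corner, in exponent coordinates, plus $(b'_i)_{i\in[m]}$. All such points $a+b$ lie in at most $3W\cdot2^mK^2\cdot W$ cells.

Remove from $T$ these cells, for every $w$, and the cells of $g_0$. Call what remains $T'$. The number of cells removed is at most
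$$19W^4+1083\cdot2^mW^{11}\le W^{16}/2=R^m/2 .$$
Only monomials $x^b$ of $h_w$ with $b$ not heavy contribute to $(r_wh_w)(T')$. Therefore
$$G(T')\le(1/W+e^{-W})\|G\|\le2\|G\|/W.$$
On the other hand, Lemmas B.2 and B.1 give
$$G(T')\ge\frac{R^m}2\cdot\frac34\Big(\frac L{4\Delta}\Big)^m=\frac38\Big(\frac{\sqrt N}{4\sqrt n}\Big)^m\ge\frac38(20n)^{-m}\|f\|.\qquad∎$$

*Proof of Theorem 4.1.* We may assume that $z(P)$ is finite. The degree of $f$ is at most $D=5nN$, and $7D\cdot2^{km/20}\le W$. Lemmas 3.2 and B.4, with $\|f\|'\le D\|f\|$, give
$$\sqrt{z(P)}\ge\frac{3W}{16(20n)^mD}\,\|f\|'\ge2^{km/16-6k-O(m\log m)}\|f\|'\ge2^{km/20}\|f\|'.\qquad∎$$

## C Proof of the Monotone Separation

Let $p$ be a large prime. In this appendix,
$$m=p^2+p+1,\qquad n=52m,\qquad R=2^m,\qquad\rho=1/R,\qquad N=R^{10}.$$
Implied constants are absolute. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

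### C.1 The Quadratic Forms

We use property (T) of $SL_3(\mathbb Z)$ [Kazhdan 1967] in the following form. In any orthogonal representation, a vector moved at most $\delta$ by each of the six elementary generators is within $O(\delta)$ of an invariant vector.

The generators act on the $m$ points of the projective plane over $\mathbb F_p$ by permutation matrices $U_1,\dots,U_6$. The group acts 2-transitively. So the matrices commuting with every $U_l$ are spanned by $I$ and the all-ones matrix.

Define twelve skew-symmetric orthogonal matrices on $\mathbb R^4\otimes\mathbb R^m$. For $l\le6$, let
$$J_l=\begin{pmatrix}0&I_2\otimes U_l\\-I_2\otimes U_l^{\mathsf T}&0\end{pmatrix}.$$
Let $J_7,\dots,J_{12}$ be left and right multiplication by the three imaginary quaternion units, tensored with $I_m$.

For $\eta\in\mathbb C^{24}$, let $B_\eta$ stack the twelve matrices $\eta_lI+\eta_{12+l}J_l$ vertically. Define the $n\times n$ matrix
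$$M_\eta=\begin{pmatrix}0&B_\eta^{\mathsf T}\\B_\eta&0\end{pmatrix}=\sum_{j=1}^{24}\eta_jQ_j,$$
and put $Q_0=I$. Each $Q_j$ is real symmetric, has norm $1$, and has $O(m)$ nonzero entries. With $\nu=\sum_j\eta_j^2$, we have $B_\eta^{\mathsf T}B_\eta=\nu I$. Consequently
$$M_\eta^3=\nu M_\eta,\qquad\det(\beta I+M_\eta)=\beta^{44m}(\beta^2-\nu)^{4m}. \tag{4}$$

**Lemma C.1.** *If an orthogonal projection $\Pi$ of rank $t$ satisfies $\|\Pi Q_j-Q_j\Pi\|_F\le\delta$ for all $j$, then $\min(t,n-t)=O(\delta^2+1)$.*

*Proof.* Index the thirteen blocks of size $4m$ by $0,\dots,12$, with block matrix units $E_{ab}$. For $1\le l\le12$ we have $Q_l=E_{0l}+E_{l0}$, and $Q_1^2Q_2^2=E_{00}$. So the $Q_j$ generate all these units and, through $Q_{12+l}$, each $J_l$ in any block.

Left and right quaternion multiplications generate all real $4\times4$ matrices. Hence the $Q_j$ also generate the $52^2$ units for blocks of size $m$, and each $I_{52}\otimes U_l$. The polynomials expressing these matrices do not depend on $p$. Their commutators with $\Pi$ therefore have Frobenius norm $O(\delta)$.

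The units show that $\Pi$ is within $O(\delta)$ of $I_{52}\otimes X$, where $X$ is its first diagonal block of size $m$. Thus $X$ commutes with each $U_l$ up to $O(\delta)$. Property (T), applied to conjugation, gives a scalar $a$ and a matrix $Z$ of rank at most $52$ with $\|\Pi-aI-Z\|_F=O(\delta)$.

If $a\le1/2$, restricting to $\operatorname{im}\Pi\cap\ker Z$ gives $(t-52)/4\le O(\delta^2)$. Otherwise, restricting to $\ker\Pi\cap\ker Z$ gives the same bound for $n-t$. ∎

### C.2 The Distribution

Let $g\in\mathbb R^n$ have density $\pi^{-n/2}e^{-|g|^2}$. Independently, let $\gamma>0$ be such that $N\gamma^2$ is a sum of $N$ independent unit exponentials. Define $d=n+26$ nonnegative rates:
$$\lambda_*=N(\gamma^2+|g|^2),\qquad\lambda_i=\lambda_*+2N\gamma g_i\ \ (i\in[n]),\qquad\lambda'_j=\lambda_*+Ng^{\mathsf T}Q_jg\ \ (0\le j\le24).$$
Given these, let $Y\in\mathbb N^d$ have independent Poisson coordinates with those rates. On exponent vectors, define
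$$u_i(Y)=\frac{Y_i-Y_*}{2N},\qquad\omega_j(Y)=\frac{Y'_j-Y_*}N,\qquad\xi_j=\omega_j-u^{\mathsf T}Q_ju .$$
The maps $u$ and $\omega_j$ are linear and vanish on the all-ones vector $\mathbf 1$.

A Poisson variable of rate $\lambda$ has variance $\lambda$ and fourth central moment $\lambda+3\lambda^2$. Also $\mathbb E(\gamma-1)^4\le\mathbb E(\gamma^2-1)^4=O(N^{-2})$. Hence
$$\mathbb E|u(Y)-g|^4\le n^{O(1)}N^{-2},\qquad\mathbb E\big(\omega_j(Y)-g^{\mathsf T}Q_jg\big)^2\le n^{O(1)}N^{-1}.$$
We have $|u^{\mathsf T}Q_ju-g^{\mathsf T}Q_jg|\le2|g||u-g|+|u-g|^2$. The Cauchy–Schwarz and Markov inequalities therefore give
$$\mathbb E\,\xi_j(Y)^2\le n^{O(1)}/N,\qquad\Pr[\,|u(Y)-g|>\rho\,]=o(1). \tag{5}$$

For $X\subseteq\mathbb R^n$, write $\Gamma(X)=\Pr[\operatorname{dist}(g,X)\le\rho]$.

**Lemma C.2.** *A polynomial trace of size $O(m)$, with constants $1$ and $1/2$, computes a nonnegative polynomial $F$ of degree at most $2N^{32}$ in each variable. Its coefficient distribution $\mu=F/\|F\|$ satisfies*
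$$\mathbb E_\mu\sum_j\xi_j^2\le N^{-1/2},\qquad\mu[u\in X]\le2\Gamma(X)+o(1)\ \text{ uniformly in }X. \tag{6}$$

*Proof.* We compute the generating function of $Y$, approximate it by a polynomial, and then repair the signs.

*Generating function.* Let $x$ lie in the closed complex unit polydisc, and let $a$ range over all $d$ indices. The generating function is $\Phi(x)=\mathbb E\exp(-\sum_a\lambda_a(1-x_a))$. Write
$$|g|^2+\sum_a\lambda_a(1-x_a)=g^{\mathsf T}Ag+2\gamma\,b^{\mathsf T}g+c\gamma^2,\qquad A=\beta I+M_\eta .$$
Here $b,c,\beta,\eta$ are affine in $x$ and can be computed together in $O(m)$ statements.

Since $\operatorname{Re}(1-x_a)\ge0$ and each rate is a nonnegative quadratic form in $(\gamma,g)$, the Hermitian part of $A$ is at least $I$. So $\|A^{-1}\|\le1$, and the eigenvalues $\beta$ and $\beta\pm\sqrt\nu$ have real part at least $1$.

Integrating over $g$ gives $\det(A)^{-1/2}e^{-\gamma^2\psi}$, where $\psi=c-b^{\mathsf T}A^{-1}b$. This has modulus at most $1$ for every $\gamma$, so $\operatorname{Re}\psi\ge0$. Now integrate over $\gamma$ and use (4). Continuity from $x=\mathbf 1$ fixes the square root:
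$$\Phi=\beta^{-22m}\,(\beta^2-\nu)^{-2m}\,(1+\psi/N)^{-N}. \tag{7}$$
For large $m$, each of $\|A\|$, $|b|$, and $|1+\psi/N|$ is at most $N^2$.

*Removing division.* Define
$$\operatorname{inv}(Z)=N^{-5}\sum_{h<N^7}(I-N^{-5}Z)^h=N^{-5}\prod_{0\le i<70m}\big(I+(I-N^{-5}Z)^{2^i}\big).$$
Suppose that a matrix or scalar $Z$ has Hermitian part at least $I/2$ and $\|Z\|\le2N^2$. Then $\|I-N^{-5}Z\|^2\le1-N^{-5}/2$, so
$$\|\operatorname{inv}(Z)-Z^{-1}\|\le2e^{-N^2/4}.$$

In (7), factor $\beta^2-\nu=(\beta+\sqrt\nu)(\beta-\sqrt\nu)$. Replace every inverse by $\operatorname{inv}$, including the one inside $\psi$, and call the result $F_0$. The perturbed value of $1+\psi/N$ still meets the hypotheses on $Z$. Each of the $26m+N$ inverse factors has modulus at most $1$ and changes by at most $N^{O(1)}e^{-N^2/4}$. Thus $|F_0-\Phi|\le e^{-N}$ on the polydisc.

To compute $F_0$, evaluate the product formula for $\operatorname{inv}(\beta+\theta)$ modulo $\theta^3-\nu\theta$. This yields $c_0+c_1\theta+c_2\theta^2$ in $O(m)$ scalar operations. Then
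$$\operatorname{inv}(\beta)=c_0,\qquad\operatorname{inv}(\beta+\sqrt\nu)\operatorname{inv}(\beta-\sqrt\nu)=(c_0+c_2\nu)^2-c_1^2\nu .$$
By (4), $\operatorname{inv}(A)b=c_0b+c_1M_\eta b+c_2M_\eta^2b$, which takes two sparse matrix-vector products. So $F_0$ is a real polynomial with a trace of size $O(m)$. Its degree is at most $D=N^{16}$.

*Repairing signs.* By Cauchy's formula, each coefficient of $F_0$ is within $e^{-N}$ of the corresponding probability for $Y$. Define
$$F=\Big(\prod_ax_a\Big)^{D^2}F_0+2^{-N}\Big(\prod_a\frac{1+x_a}2\Big)^{2D^2}.$$
Repeated squaring computes this, including the constant $2^{-N}$, in $O(m)$ more statements.

A symmetric binomial with $2D^2$ trials gives probability $\Omega(1/D)$ to each integer in $[D^2,D^2+D]$. On the support of the first term, the second term therefore has coefficients at least $2^{-N-O(m^2)}>e^{-N}$. Hence $F$ is nonnegative.

Finally, $\|F\|=F(\mathbf 1)\ge1-e^{-N}$. So $\mu$ is at most twice the law of $Y+D^2\mathbf 1$, plus a measure of mass $O(2^{-N})$ on $[0,2D^2]^d$. On that box $|\xi_j|\le N^{O(1)}$, and (6) follows from (5). ∎

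### C.3 The Lower Bound

*Proof of Theorem 4.3.* Fix a small constant $0<\epsilon\le1/20$, and suppose that $F$ has a monotone circuit of size at most $S=R^{\epsilon^2n}$. Apply Lemma 3.3 with the map $Ru$ into $\mathbb R^n$ and with $\tau=R^{-\epsilon n}$. Then $K\le R^{2\epsilon n}$.

*Choosing a product.* By (6), $\|g_0\|\le2K(3\rho)^n+o(1)=o(1)$. The products $r_wh_w$ therefore have total mass $1-o(1)$. After normalization, each nonzero product is the law of a sum $Y_1+Y_2$ of independent vectors. The law of $Y_1$ is $\tau$-diffuse and supported on at most $2^nK^2$ cells.

Call $X$ *small* if $\Gamma(X)\le S^{-2}$. Some product has both of the following properties:

- (a) $\mathbb E\sum_j\xi_j(Y_1+Y_2)^2\le4N^{-1/2}$;
- (b) no small set contains $u(Y_1+Y_2)$ with probability at least $1/2$.

Indeed, products violating (a) have total mass at most $1/4$, by (6). For those violating (b), apply (6) to the union of their at most $S$ small sets. Their total mass is at most $4/S+o(1)$.

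For $i=1,2$, let $\Sigma_i$ be the covariance matrix of $u(Y_i)$. Let $\Pi_i$ project onto its eigenvectors with eigenvalue above $\rho^2$, and let $t_i$ be the rank of $\Pi_i$. By Markov's inequality, with probability at least $3/4$ the vector $u(Y_i)$ is within $2\sqrt n\rho$ of a fixed affine subspace of dimension $t_i$.

*Counting dimensions.* The probability that $g$ is within $5\sqrt n\rho$ of a given affine subspace of codimension $h$ is at most $(10\sqrt n\rho)^h\le R^{-h/2}$.

With probability at least $1/2$, the vector $u(Y_1+Y_2)$ is within $4\sqrt n\rho$ of an affine subspace of dimension at most $t_1+t_2$. So (b) gives
$$t_1+t_2\ge n-4\epsilon^2n. \tag{8}$$

With probability at least $3/4$, it is also within $3\sqrt n\rho$ of a union of $2^nK^2$ affine subspaces of dimension $t_2$. Since $2^nK^2R^{-n/4}\le S^{-2}$, property (b) gives
$$t_2\ge n/2. \tag{9}$$

The exponents of $Y_1$ are bounded by those of $F$, so $|Ru(Y_1)|\le\sqrt nR^{311}$. Consider the points of this ball within $2\sqrt n$ of a $t_1$-dimensional affine subspace. They are covered by $R^{312t_1}$ balls of radius $3\sqrt n$, each meeting at most $(8\sqrt n)^n=R^{o(n)}$ grid cubes. Diffuseness gives $3/4\le\tau R^{312t_1+o(n)}$, and hence
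$$t_1\ge\epsilon n/400. \tag{10}$$

*An almost invariant subspace.* Let $\bar Y_1,\bar Y_2$ be independent copies of $Y_1,Y_2$. The alternating sum of $\xi_j$ over the four sums $Y_1+Y_2$, $\bar Y_1+Y_2$, $\bar Y_1+\bar Y_2$, $Y_1+\bar Y_2$ equals
$$-2\,u(Y_1-\bar Y_1)^{\mathsf T}Q_j\,u(Y_2-\bar Y_2).$$
Its second moment is $16\operatorname{tr}(\Sigma_1Q_j\Sigma_2Q_j)$, and it is also at most $16\,\mathbb E\,\xi_j(Y_1+Y_2)^2$. Since $\Sigma_i\succeq\rho^2\Pi_i$, property (a) gives
$$\|\Pi_2Q_j\Pi_1\|_F^2\le4R^4N^{-1/2}\le1\qquad(0\le j\le24).$$
The case $Q_0=I$, together with (8), gives
$$0\le\|I-\Pi_1-\Pi_2\|_F^2=n-t_1-t_2+2\|\Pi_2\Pi_1\|_F^2\le4\epsilon^2n+2. \tag{11}$$
Combining the last two displays,
$$\|\Pi_1Q_j-Q_j\Pi_1\|_F^2=2\|(I-\Pi_1)Q_j\Pi_1\|_F^2=O(\epsilon^2n+1).$$

Lemma C.1 now gives $\min(t_1,n-t_1)=O(\epsilon^2n+1)$. But $t_1\ge\epsilon n/400$ by (10), and $n-t_1\ge n/2-2$ by (9) and (11). For a small enough absolute $\epsilon$ and large $m$, this is a contradiction.

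The monotone size of $F$ thus exceeds $R^{\epsilon^2n}=2^{52\epsilon^2m^2}$. For every large $s$, Bertrand's postulate supplies a prime for which $m=\Theta(s)$ and the trace has size at most $s$. This proves part 1.

For part 2, suppose that $z(P)=\zeta(F)$. The polynomial $G$ of Lemma 3.2 dominates $F-F(0)$ and has $\|G\|'\le\|F\|'$, so $G=F-F(0)$. As $\deg F=2^{O(m)}$, part 1 forces $P$ to have size $2^{\Omega(m^2)}$. ∎

## D Transcendental Traces

We use the following theorem [Henson and Rubel 1984; van den Dries 1984]. Consider terms built from variables, complex constants, addition, multiplication, and $\exp$. If two terms define the same function on $\mathbb C^d$, then their equality follows from the commutative ring axioms, the law $\exp(g+h)=\exp(g)\exp(h)$, and the true equations between variable-free terms.

*Proof of Theorem 5.1.* Since $f=\operatorname{Im}e^{(-1+i)ax}$ for real $x$, its coefficient of degree $j$ has absolute value at most $(\sqrt2a)^j/j!$. Thus $\|f\|'\le\sqrt2ae^{\sqrt2a}$. The obvious trace has second entry $ae^a\sinh a+ae^a\cosh a=ae^{2a}$.

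For the lower bound, we build a second semantics that respects all true identities and for which the analysis is still sound. Every entire function of $(x,x')$ is uniquely $g+ih$, where $g$ and $h$ have real Taylor coefficients. Let $h^*(x,x')=h(x',x)$, and define
$$\operatorname{Exp}(g+ih)=\exp(g+ih^*).$$
This map turns sums into products and agrees with $\exp$ on constants. Write $\sin g$ as $(\exp(ig)-\exp(-ig))/2i$, and interpret $\exp$ as $\operatorname{Exp}$. For $g$ with real coefficients, $\exp g$ keeps its meaning, while $\sin g$ becomes $\sin(g^*)$.

Equivalent traces define the same entire function. By the cited theorem, they also agree in the new semantics. So in that semantics, every trace for $f$ computes $H=e^{-ax}\sin(ax')$.

Exchanging variables preserves $\|\cdot\|$ and $\|\cdot\|'$. By induction, each statement's pair therefore bounds these two quantities for its new value. Hence
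$$\sqrt{z(P)}\ge\|H\|'=\frac{d}{dt}\Big(e^{at}\sinh(at)\Big)\Big|_{t=1}=ae^{2a}.\qquad∎$$

*Proof of Proposition 5.2.* Define $\operatorname{rec}_\epsilon(g)=\epsilon\exp(-\log(\epsilon g))$, which equals $1/g$ when $0<g<2/\epsilon$. If $g$ has the pair $(v,v')$ and $\sqrt2\epsilon v<1$, then rule (2) gives $\operatorname{rec}_\epsilon(g)$ the pair
$$\Big(\frac{\epsilon}{1-\sqrt2\epsilon v},\ \frac{\epsilon^2v'}{(1-\sqrt2\epsilon v)^2}\Big).$$

Let the given trace compute $f$ with the pair $(v,v')$, and put $C=v+1$. Then $1\le f+C\le2C$ on the input cube. For all small $\epsilon$,
$$f=\operatorname{rec}_\epsilon\big(\operatorname{rec}_\epsilon(f+C)\big)-C,$$
and every side condition holds. The certificate of the right-hand side tends to $0$ with $\epsilon$. ∎
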